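\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Elementary Proof of the Spectral Laws\\
for Products of Rectangular Gaussian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self--contained proof of the equation of Burda, Jarosz,
Livan, Nowak and Swiech for the limiting eigenvalue distribution of a square
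product of independent rectangular Gaussian matrices. The number of factors is
fixed, the ratios of the dimensions have positive finite limits, and the
entries may be complex or real. Convergence is almost sure. The proof compares
the characteristic polynomial with the largest term of its mean square, by
means of Gram--Schmidt orthogonalization and Jensen's formula. It needs no
joint eigenvalue density, free probability or estimate of small singular
values. The same comparison gives the distribution of the singular values.
\end{abstract}

\maketitle

\section{Introduction}
\label{s:Introduction}

Products of random matrices describe linear processes with several independent
stages, such as transport through a disordered medium~\cite{cpv} or the
passage of a radio signal through successive layers of
scatterers~\cite{muller}. When the stages have different numbers of degrees of
freedom, the factors are rectangular. The basic model is
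\begin{equation}\label{eq:P}
\bP \equiv \bA_1 \bA_2 \cdots \bA_L , \qquad \bQ \equiv \bP^\dagger \bP ,
\end{equation}
where $\bA_l$ has $N_l$ rows and $N_{l+1}$ columns. All entries are
independent centered Gaussian variables, either all circular complex or all
real, and those of $\bA_l$ have mean square modulus
$\sigma_l^2/\sqrt{N_l N_{l+1}}$. Throughout, $L \geq 1$ and the $\sigma_l>0$
are fixed, $\sigma \equiv \sigma_1 \cdots \sigma_L$, and
\begin{equation}\label{eq:Limit}
N \equiv N_{L+1} \to \infty , \qquad \frac{N_l}{N} \to R_l \in (0,\infty) ,
\qquad l = 1, \ldots, L+1 .
\end{equation}

For complex entries and $N_1=N$, Burda, Jarosz, Livan, Nowak and
Swiech~\cite{bjlns} found the limiting eigenvalue distribution of $\bP$ by
summing planar diagrams, extending the result for square factors~\cite{bjw}.
They also noticed how close their equation is to the one M\"uller had obtained
for $\bQ$~\cite{muller}. The resemblance is an instance of the
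Haagerup--Larsen theorem~\cite{hl}, which concerns the limiting operator and
does not by itself give convergence of the eigenvalues.

Three rigorous routes are known to us. The most direct one, for complex
entries, computes the Jacobian of a generalized Schur decomposition to get the
joint eigenvalue density~\cite{ab,arrs,ik}. Its determinantal structure gives
the mean distribution~\cite{arrs}. A representation of the moduli by
independent variables~\cite{kostlan} and a limit theorem for rotationally
invariant determinantal processes~\cite{jq} lead to almost sure
convergence~\cite{zeng,qz}. The second route is Hermitization, which requires
the limiting singular value distribution of each shifted matrix $\bP-z$ and
bounds on its small singular values~\cite{gkt}. The third is the recent method
of Han and Song~\cite{hs} for matrices with independent entries, a class that
includes the block--cyclic linearization of $\bP$. They compare the
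characteristic polynomial with its mean square, and get the lower bound from a
fourth moment estimate, a concentration inequality and the Paley--Zygmund
inequality. The last two routes reach well beyond Gaussian entries.

The proof given here also starts from the mean square, whose ability to
reproduce limiting eigenvalue distributions was pointed out by Fyodorov and
Khoruzhenko~\cite{fk}. Our contribution is a direct lower bound: averaging over
a single row of $\bA_1$ bounds the characteristic polynomial from below by a
known multiple of a monic polynomial of lower degree, and a monic polynomial
cannot be small on average over a circle. This replaces the Jacobian and the
determinantal theory of the first route, the singular value estimates of the
second, and the fourth moment and concentration estimates of the third.

The closest precedent for this step is the work of Krishnapur and
Vir\'ag~\cite{kv} on a single Ginibre matrix (see also~\cite{tv}). Using the
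Hessenberg form, they write the conditional variance of the characteristic
polynomial as a sum of squared moduli of polynomials of lower degree. In
effect, we keep one term of such a sum. The orthogonalization we use goes back
to Bartlett and Trotter~\cite{bartlett,trotter}. A lower bound in the same
spirit, for unitarily invariant ensembles, is due to Dedieu and
Shub~\cite{ds}, and the role of the largest term is familiar from random
polynomials with independent coefficients~\cite{kz}. No result of these papers
is assumed below.

Section~\ref{s:Generalities} fixes the notation and collects the elementary
tools, and Section~\ref{s:Results} states the results. The eigenvalues are
treated in Section~\ref{s:Eigenvalues} and the singular values in
Section~\ref{s:SingularValues}. Section~\ref{s:Conclusions} discusses the
scope of the method.

\section{Generalities}
\label{s:Generalities}

We write $\la \cdot \ra$ for the expectation and $[f]_r$ for the average of a
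function $f$ over the circle $|z|=r$. Constants $C$ depend only on $L$ and on
an upper bound for the ratios $N_l/N$. Almost sure statements hold for any
joint realization of the matrices of different sizes. They come from Markov's
inequality and the Borel--Cantelli lemma, in the form
\begin{equation}\label{eq:BC}
W_N \geq 0, \quad \la W_N \ra \leq C N^{L}
\qquad \Longrightarrow \qquad
W_N \leq N^{L+2} \ \textrm{ for all large } N, \textrm{ almost surely.}
\end{equation}

The empirical eigenvalue distribution of an $N \times N$ matrix gives weight
$1/N$ to each eigenvalue, counted with multiplicity. The Green's function and
the $M$--transform of a probability measure $\mu$ are
$G(z) = \int \dd\mu(\lambda)/(z-\lambda)$ and $M(z) = zG(z)-1$. The uniform
measure on a centered circle has $M=-1$ inside the circle and $M=0$ outside.
So if $\mu$ is rotationally symmetric, with a bounded density near $z$, then
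\begin{equation}\label{eq:Mradial}
M(z) = -\mu\{ \lambda : |\lambda| > |z| \} .
\end{equation}

Jensen's formula says that
$[\log|z-\lambda|^2]_r = \log\max(r^2,|\lambda|^2)$. Summing it over the
roots of a polynomial gives
\begin{equation}\label{eq:Monic}
\left[ \log |q|^2 \right]_r \geq \log r^{2d}
\qquad \textrm{for every monic polynomial $q$ of degree $d$.}
\end{equation}
For smooth, compactly supported $f$ and $a \geq 0$ we also have
\begin{equation}\label{eq:Green}
f(\lambda) = \frac{1}{4\pi} \int \Delta f(z) \log|z-\lambda|^2 \, \dd^2 z ,
\qquad
[f]_{\sqrt a} = \frac{1}{4\pi} \int \Delta f(z) \log\max(|z|^2,a) \, \dd^2 z .
\end{equation}
The first identity is Green's formula, and the second is its average over
$|\lambda|^2=a$.

We need three facts about Gaussian variables. Call a vector or matrix
\emph{standard} if its entries are independent centered Gaussians (circular
complex or real, as in the model) of mean square modulus $1$. First, for a
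standard row vector $\vg$, a complex column vector $\vw \neq 0$ and a complex
number $c$,
\begin{equation}\label{eq:SmallBall}
\la |c - \vg\vw|^{-1/2} \ra \leq 3 \, \|\vw\|^{-1/2} .
\end{equation}
Indeed, if $\|\vw\|=1$, the real or the imaginary part of $\vg\vw$ is a
Gaussian of variance at least $1/2$. Hence $|c-\vg\vw| \leq \epsilon$ has
probability at most $2\epsilon$, and the expectation is at most
$1+\int_1^\infty 2y^{-2}\,\dd y = 3$.

Second, let $\gamma_i$ denote the squared length of a standard vector in $i$
dimensions, so that $\la \gamma_i \ra = i$. In a product, all the $\gamma$'s
are understood to be independent. For $i \geq 3$, the mean of $1/\gamma_i$ is
$1/(i-1)$ in the complex case and $1/(i-2)$ in the real case. For $i=1,2$, the
mean of $\gamma_i^{-1/4}$ is finite by (\ref{eq:SmallBall}). By concavity of
the fourth root, for any $I \subset \{1,\ldots,n\}$,
\begin{equation}\label{eq:Gamma}
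\la \prod_{i \in I} \left( \frac{i}{\gamma_i} \right)^{1/4} \ra
\leq C \prod_{i=3}^{n} \left( \frac{i}{i-2} \right)^{1/4} \leq C \sqrt{n} .
\end{equation}

The third fact describes Gram--Schmidt orthogonalization. Call the
\emph{height} of a vector in a sequence its distance from the span of its
predecessors.

\begin{lemma}\label{l:Height}
Let independent standard matrices be applied, one at a time and in a fixed
order with repetitions allowed, to input vectors determined by the earlier
outputs. Suppose that one of them, $\bA$, has $n$ rows and has been used $j<n$
times, with linearly independent outputs. If its next input has height $h>0$
among its inputs, then the next output has squared height $h^2\gamma_{n-j}$
among its outputs, where $\gamma_{n-j}$ is independent of all earlier outputs
of all the matrices.
\end{lemma}

\begin{proof}
We claim that, given the outputs so far, the restrictions of the matrices to
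the orthogonal complements of their past inputs are independent and standard.
This is true at the start, and an input of height zero reveals nothing new.
Otherwise write the new input as $h\vu+\vx$, where $\vx$ is in the span of the
past inputs of $\bA$ and $\vu$ is a unit vector orthogonal to them. Since
$\bA\vx$ is known, the new output reveals exactly $\bA\vu$. By rotational
invariance this is a standard vector, independent of the restriction of $\bA$
to the complement of the enlarged span. The claim follows by induction. The
height of the output is $h$ times the length of the projection of $\bA\vu$
onto the orthogonal complement of the past outputs of $\bA$, which has
dimension $n-j$.
\end{proof}

Each factor $\gamma$ is a function of the outputs up to its own step, so the
factors from successive steps are independent. They are almost surely
positive, so linear independence passes from each step to the next.

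\section{Results}
\label{s:Results}

Put $y_+ \equiv \max(y,0)$, $n_* \equiv \min_{l \leq L+1} N_l$ and
$R_* \equiv \min_{l \leq L+1} R_l \leq 1$. Both spectra are governed by the
numbers
\begin{equation}\label{eq:a}
a_j \equiv \prod_{l=1}^{L} \frac{\sigma_l^2 \, (N_l-j)_+}{\sqrt{N_l N_{l+1}}}
\quad (0 \leq j < N) , \qquad
m_k \equiv a_0 a_1 \cdots a_{k-1} \quad (0 \leq k \leq N) ,
\end{equation}
with $m_0=1$. The $a_j$ are non--increasing, and $m_k=0$ exactly when
$k>n_*$. In the limit (\ref{eq:Limit}), for $0 \leq t<1$,
\begin{equation}\label{eq:phi}
a_{\lfloor Nt \rfloor} \to \phi(t) \equiv \sigma^2 \sqrt{R_1}
\prod_{l=1}^{L} \left( 1-\frac{t}{R_l} \right)_+ .
\end{equation}
The first theorem is the main result of~\cite{bjlns}.

\begin{theorem}\label{t:P}
Assume (\ref{eq:Limit}) and $N_1=N$. Almost surely, the empirical eigenvalue
distribution of $\bP$ converges weakly to the law of
$\sqrt{\phi(t)}\,\ee^{\ii\theta}$, where $t$ and $\theta$ are independent and
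uniform on $[0,1]$ and $[0,2\pi]$. This law is rotationally symmetric, is
supported on the disc $|z| \leq \sigma$, and has mass $1-R_*$ at the origin.
Its $M$--transform vanishes outside the disc, and for $0<|z| \leq \sigma$ it
is the unique solution in $(-R_*,0]$ of
\begin{equation}\label{eq:MP}
\prod_{l=1}^{L} \left( \frac{M_{\bP}}{R_l}+1 \right) = \frac{|z|^2}{\sigma^2} .
\end{equation}
\end{theorem}

The second is the equation for the squared singular values
from~\cite{muller,bjlns}. Here $\bP$ need not be square.

\begin{theorem}\label{t:Q}
Assume (\ref{eq:Limit}). Almost surely, the empirical eigenvalue distribution
of $\bQ$ converges weakly to a non--random probability measure on
$[0,\infty)$. Its $M$--transform satisfies
\begin{equation}\label{eq:MQ}
\sqrt{R_1} \, \frac{M_{\bQ}+1}{M_{\bQ}}
\prod_{l=1}^{L} \left( \frac{M_{\bQ}}{R_l}+1 \right) = \frac{z}{\sigma^2} ,
\qquad z \notin [0,\infty) ,
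\end{equation}
and for $z<0$ it is the unique solution in $(-R_*,0)$.
\end{theorem}

By bounded convergence, the mean distributions considered in~\cite{bjlns} have
the same limits.

The power laws at the origin follow. Let $s$ and $\tilde s$ count the ratios
equal to $R_*$ among $R_1,\ldots,R_L$ and among $R_1,\ldots,R_{L+1}$,
respectively. Apart from the atoms at zero, and up to positive constant
factors, the limiting densities in the two theorems behave as
\begin{equation}\label{eq:Powers}
\rho_{\bP}(\lambda) \sim |\lambda|^{-2(s-1)/s} , \qquad
\rho_{\bQ}(\lambda) \sim \lambda^{-(\tilde s-1)/\tilde s}
\quad (\tilde s \geq 2) , \qquad \lambda \to 0 .
\end{equation}
For $\tilde s=1$, $\rho_{\bQ}$ vanishes near zero. If $R_*=1$, then
$\tilde s=s+1$ and these are the exponents of~\cite{bjlns}. If $R_*<1$, the
rule given there, to count the ratios equal to one, has to be replaced by the
one above. For instance, $L=3$ and $(R_1,R_2,R_3)=(1,\frac12,\frac12)$ give
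$\rho_{\bP} \sim |\lambda|^{-1}$.

\section{The Eigenvalues of the Product}
\label{s:Eigenvalues}

In this section we prove Theorem~\ref{t:P} by bounding the characteristic
polynomial from above and from below.

We begin with the principal minors of $\bQ$, for which $N_1$ may be arbitrary.
Let $S \subset \{1,\ldots,N\}$ have $k \leq n_*$ elements, and send the basis
vectors $\ve_i$, $i \in S$, through $\bA_L,\ldots,\bA_1$. The minor
$\det\bQ_{SS}$ is the Gram determinant of the vectors $\bP\ve_i$, that is, the
product of their squared heights. Lemma~\ref{l:Height} gives
\begin{equation}\label{eq:Gram}
\det\bQ_{SS} = m_k \prod_{l=1}^{L} \prod_{j=0}^{k-1}
\frac{\gamma_{N_l-j}}{N_l-j} .
\end{equation}
In particular $\la \det\bQ_{SS} \ra = m_k$. This also holds for $k>n_*$, when
both sides vanish.

Now let $N_1=N$, and expand
\begin{equation}
p(z) \equiv \det(z-\bP) = \sum_{S} (-1)^{|S|} z^{N-|S|} \det\bP_{SS} .
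\end{equation}
The law of $\bP$ does not change when its rows are permuted or change sign.
Changing the sign of row $i$ changes the sign of exactly those terms with
$i \in S$, so distinct terms are orthogonal. By the Cauchy--Binet formula,
$\det\bQ_{SS} = \sum_{|S'|=k} |\det\bP_{S'S}|^2$ for $|S|=k$, and these
$\binom Nk$ summands have the same law. Hence
$\la |\det\bP_{SS}|^2 \ra = m_k/\binom Nk$, and for $|z|=r>0$,
\begin{equation}\label{eq:Upper}
\la |p(z)|^2 \ra = \sum_{k=0}^{N} m_k \, r^{2(N-k)} \leq (N+1) \, T(r) ,
\qquad T(r) \equiv \prod_{j=0}^{N-1} \max(r^2,a_j) .
\end{equation}
Since the $a_j$ are non--increasing, $T(r)$ is itself a term of the sum. Its
index is $k(r) \equiv \#\{ j : a_j>r^2 \} \leq n_*$.

The matching lower bound is the main step.

\begin{lemma}\label{l:Lower}
For each $0 \leq k \leq n_*$ there is a random monic polynomial $q_k$ of
degree $N-k$ such that, for all $z \neq 0$,
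\begin{equation}\label{eq:Lower}
\la \left( \frac{m_k \, |q_k(z)|^2}{|p(z)|^2} \right)^{1/4} \ra \leq C N^{L} .
\end{equation}
\end{lemma}

\begin{proof}
The ratio is almost surely defined, because $p(z)$ is a non--zero polynomial
in the entries. Take $q_0=p$, and let $k \geq 1$. If $\bP$, $z$ and the roots
of $q_k$ are multiplied by $c>0$, then $m_k$ is multiplied by $c^{2k}$ and the
ratio is unchanged. We may therefore assume that all the $\bA_l$ are standard.

Let $\vg$ be the first row of $\bA_1$, and let $\bA_1'$ consist of its other
$N-1$ rows. Put $\bB \equiv \bA_2 \cdots \bA_L$ (the identity if $L=1$). Then
$\bP = \bP_0+\ve_1\vg\bB$, where $\bP_0$ is $\bP$ with its first row replaced
by zero. The formula for the determinant of a rank one perturbation reads
\begin{equation}\label{eq:RankOne}
p(z) = p_0(z)-\vg\vw(z) , \qquad p_0(z) \equiv \det(z-\bP_0) , \qquad
\vw(z) \equiv \bB \, \mathrm{adj}(z-\bP_0) \, \ve_1 .
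\end{equation}
The vector $\vw(z)$ is a polynomial in $z$, and for large $|z|$,
\begin{equation}\label{eq:Series}
\vw(z) = p_0(z) \sum_{j \geq 0} \frac{\vy_j}{z^{j+1}} , \qquad
\vy_j \equiv \bB\bP_0^{\,j}\ve_1 .
\end{equation}

Let $b$ be the height of $\vy_{k-1}$ in the sequence $\vy_0,\vy_1,\ldots$.
This sequence is produced by sending $\ve_1$ repeatedly around the cycle
$\bA_L,\ldots,\bA_2,\bA_1'$, with a zero first coordinate prefixed to each
output of $\bA_1'$. Those outputs, $\bP_0\ve_1,\bP_0^2\ve_1,\ldots$, are
orthogonal to $\ve_1$, so putting $\ve_1$ at the head of their list does not
change their heights. Thus the output height at each step is the input height
at the next. To reach $\vy_{k-1}$ we use each of $\bA_L,\ldots,\bA_2$ exactly
$k$ times, and $\bA_1'$ exactly $k-1$ times. Lemma~\ref{l:Height} gives
\begin{equation}\label{eq:b}
b^2 = \prod_{j=1}^{k-1} \gamma_{N-j} \;
\prod_{l=2}^{L} \prod_{j=0}^{k-1} \gamma_{N_l-j} .
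\end{equation}
The indices of these $\gamma$'s multiply to $m_k/N$. So (\ref{eq:Gamma}),
applied once for each $l$, gives
$\la (m_k/b^2)^{1/4} \ra \leq C N^{1/4+L/2} \leq CN^L$.

Let $\vu$ be the unit vector that Gram--Schmidt orthogonalization produces
from $\vy_{k-1}$. Then $\vu^\dagger\vy_j=0$ for $j<k-1$, and
$\vu^\dagger\vy_{k-1}=b$. By (\ref{eq:Series}), the polynomial
\begin{equation}
q_k(z) \equiv \frac{\vu^\dagger\vw(z)}{b}
= p_0(z) \left( z^{-k}+O(z^{-k-1}) \right) , \qquad z \to \infty ,
\end{equation}
is monic of degree $N-k$. For every $z$ it satisfies
$|q_k(z)| \leq \|\vw(z)\|/b$. None of $p_0$, $\vw$, $b$, $q_k$ depends on
$\vg$. By (\ref{eq:SmallBall}) and (\ref{eq:RankOne}), the average of
$|q_k(z)/p(z)|^{1/2}$ over $\vg$ is therefore at most $3b^{-1/2}$. The left
side of (\ref{eq:Lower}) is then at most $3\la (m_k/b^2)^{1/4} \ra \leq CN^L$.
\end{proof}

To combine the two bounds, set, for $|z|=r>0$ and $k=k(r)$,
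\begin{equation}
X(z) \equiv \frac{|p(z)|^2}{T(r)} , \qquad
Y(z) \equiv \frac{m_k \, |q_k(z)|^2}{|p(z)|^2} , \qquad
W \equiv 1+X+Y^{1/4} .
\end{equation}
By (\ref{eq:Upper}) and (\ref{eq:Lower}), $\la W(z) \ra \leq CN^L$ uniformly
in $z$. Since $XY = |q_k|^2/r^{2(N-k)}$, inequality (\ref{eq:Monic}) says that
$-[\log X]_r \leq [\log Y]_r$. Consequently,
\begin{equation}
\big[ \, |\log X| \, \big]_r = \big[ 2(\log X)_+ - \log X \big]_r
\leq \big[ 2(\log X)_+ + \log Y \big]_r \leq 6 \, [\log W]_r .
\end{equation}
We integrate this over a centered disc $D$ of area $|D|$, use the concavity of
the logarithm, and apply (\ref{eq:BC}) to the average of $W$ over $D$. Almost
surely, for all large $N$,
\begin{equation}\label{eq:L1}
\frac{1}{|D|} \int_D |\log X| \, \dd^2 z
\leq 6 \log \left( \frac{1}{|D|} \int_D W \, \dd^2 z \right)
\leq 6(L+2) \log N .
\end{equation}
We may take one event of probability one for all discs of integer radius. On
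this event, by (\ref{eq:Green}), the eigenvalues $\lambda_i$ of $\bP$ satisfy
\begin{equation}\label{eq:Circles}
\sum_{i=1}^{N} f(\lambda_i) - \sum_{j=0}^{N-1} [f]_{\sqrt{a_j}}
= \frac{1}{4\pi} \int \Delta f \, \log X \, \dd^2 z = O(\log N)
\end{equation}
for every smooth, compactly supported $f$. Dividing by $N$ and using
(\ref{eq:phi}), we get
\begin{equation}
\frac1N \sum_{i=1}^{N} f(\lambda_i) \to \int_0^1 [f]_{\sqrt{\phi(t)}} \, \dd t .
\end{equation}
The limit is a probability measure, so this is the weak convergence claimed in
Theorem~\ref{t:P}.

As $R_1=1$, the function $\phi$ decreases strictly from $\sigma^2$ to $0$ on
$[0,R_*]$ and vanishes afterwards. This gives the support and the atom. For
$0<|z| \leq \sigma$, the mass outside the circle of radius $|z|$ is the unique
$t \in [0,R_*)$ with $\phi(t)=|z|^2$. By (\ref{eq:Mradial}), $M_{\bP}=-t$,
which is equation (\ref{eq:MP}). Theorem~\ref{t:P} is proved.

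With the same $t$, the density is $\rho_{\bP}(z) = -1/(\pi\phi'(t))$. On
$[0,R_*]$, $\phi$ is a polynomial with a zero of order $s$ at $R_*$, and the
first law in (\ref{eq:Powers}) follows. As an example, for $L=2$ and
$R \equiv R_2$ we recover the density found in~\cite{bjlns},
\begin{equation}
\rho_{\bP}(z) = \frac{R}{\pi\sigma^2 (1+R-2t)}
= \frac{R}{\pi\sigma^2 \sqrt{(1-R)^2+4R|z|^2/\sigma^2}} ,
\qquad 0<|z|<\sigma .
\end{equation}

\section{The Singular Values of the Product}
\label{s:SingularValues}

We now prove Theorem~\ref{t:Q} by the same comparison with a largest term. For
polynomials with real roots, the relation between ratios of consecutive
coefficients and the limiting root distribution is developed
in~\cite{afpu,jkm}. Our case needs only a direct computation.

For $x>0$, equation (\ref{eq:Gram}) gives
\begin{equation}\label{eq:DetQ}
\det(x+\bQ) = \sum_S x^{N-|S|} \det\bQ_{SS} , \qquad
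\la \det(x+\bQ) \ra = \sum_{k=0}^{N} \binom Nk m_k \, x^{N-k} .
\end{equation}
The coefficient $\binom Nk m_k$ is the product of the first $k$ of the
non--increasing numbers $a_j(N-j)/(j+1)$. So the largest term of the second
sum is
\begin{equation}
\widetilde T(x) \equiv \prod_{j=0}^{N-1}
\max \left( x , \frac{N-j}{j+1} \, a_j \right) .
\end{equation}
Let $k \leq n_*$ be its index. All the minors in (\ref{eq:DetQ}) are
non--negative, so $\det(x+\bQ)/\widetilde T(x)$ is at least the arithmetic
mean of $\det\bQ_{SS}/m_k$ over $|S|=k$. The convexity of $y^{-1/4}$, together
with (\ref{eq:Gram}) and (\ref{eq:Gamma}), gives the second of the bounds
\begin{equation}
\la \frac{\det(x+\bQ)}{\widetilde T(x)} \ra \leq N+1 , \qquad
\la \left( \frac{\widetilde T(x)}{\det(x+\bQ)} \right)^{1/4} \ra
\leq \la \left( \frac{m_k}{\det\bQ_{SS}} \right)^{1/4} \ra \leq CN^L .
\end{equation}
By (\ref{eq:BC}), $\log\det(x+\bQ) = \log\widetilde T(x)+O(\log N)$ almost
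surely. Hence, almost surely, for all rational $x>0$,
\begin{equation}\label{eq:F}
F_N(x) \equiv \frac1N \log\det(x+\bQ) \to
F(x) \equiv \int_0^1 \log\max(x,\psi(t)) \, \dd t , \qquad
\psi(t) \equiv \frac{1-t}{t} \, \phi(t) .
\end{equation}
Dominated convergence applies here because the factor of $\widetilde T(x)$
with $j=\lfloor Nt \rfloor$ lies between $x$ and $\max(x,a_0/t)$.

The function $\psi$ decreases strictly from $\infty$ to $0$ on $(0,R_*)$ and
vanishes afterwards. Let $\tau : (0,\infty) \to (0,R_*)$ be its inverse, so
that $xF'(x) = 1-\tau(x)$. Each $F_N$ is concave, so $F_N'(x)$ lies between
its left and right difference quotients. It follows that $F_N'(x) \to F'(x)$
at every rational $x>0$. For the empirical eigenvalue distribution $\nu_N$ of
$\bQ$, this reads
\begin{equation}\label{eq:Stieltjes}
\int \frac{x}{x+\lambda} \, \dd\nu_N(\lambda) = xF_N'(x) \to 1-\tau(x) .
\end{equation}
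All vague limit points of $\nu_N$ thus have the same Green's function on the
negative axis, and so they coincide. The limit has mass one, since
$\tau(x) \to 0$ as $x \to \infty$. Equation (\ref{eq:Stieltjes}) says that
$M_{\bQ}(-x) = -\tau(x)$, that is, $\psi(-M_{\bQ}(z)) = -z$ for $z<0$. This is
(\ref{eq:MQ}). After multiplication by $M_{\bQ}$ it extends analytically to
all $z \notin [0,\infty)$, and in that form it also shows that
$M_{\bQ} \neq 0$. Theorem~\ref{t:Q} is proved.

For the behavior at zero, note that on $(0,R_*]$ the function $\psi$ is
rational, with a zero of order $\tilde s$ at $R_*$. Taking its $\tilde s$--th
root and inverting gives $M_{\bQ}(z) = -R_*+H\big((-z)^{1/\tilde s}\big)$ for
small $z<0$. Here $H$ is analytic near $0$, with real coefficients, $H(0)=0$
and $H'(0)>0$. By analytic continuation the formula holds for all small
$z \notin [0,\infty)$. Stieltjes inversion then gives, for small $\lambda>0$,
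\begin{equation}
\rho_{\bQ}(\lambda) = -\frac{1}{\pi\lambda} \, \mathrm{Im} \,
H \left( \lambda^{1/\tilde s} \ee^{-\ii\pi/\tilde s} \right) .
\end{equation}
This vanishes for $\tilde s=1$. For $\tilde s \geq 2$ it is asymptotic to
$\pi^{-1}H'(0)\sin(\pi/\tilde s)\,\lambda^{1/\tilde s-1}$, which completes the
proof of (\ref{eq:Powers}).

\section{Conclusions}
\label{s:Conclusions}

Both spectral laws come from the mean Gram determinants $m_k$. The eigenvalues
are determined by the largest term of $\sum_k m_k|z|^{2(N-k)}$, and the
singular values by the largest term of $\sum_k \binom Nk m_k x^{N-k}$. This
accounts, already at finite $N$, for the resemblance between (\ref{eq:MP}) and
(\ref{eq:MQ}) stressed in~\cite{bjlns}. The variable $|z|^2$ is replaced by
$x=-z$, and the extra factor $-(M+1)/M$ is the limit of the ratio
$(N-k)/(k+1)$ of consecutive binomial coefficients as $k/N \to -M$.

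The proof also gives a statement about finite sizes. By (\ref{eq:Circles}),
the sum of a fixed smooth, compactly supported function over the eigenvalues
differs by $O(\log N)$, almost surely, from the sum of its averages over $N$
circles of radii $\sqrt{a_j}$. We make no claim about the error function
profile at the edge, which~\cite{bjlns} proposed as a heuristic fit. Nor do we
treat non--Gaussian entries, since Lemma~\ref{l:Height} rests on rotational
invariance. For those we refer to~\cite{gkt,hs}.

\end{document}
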